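\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{microtype}

\newcommand{\IoU}{\mathsf{IoU}}
\newcommand{\area}{\mathsf{area}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\PR}{\mathsf{R}_{PR}}
\newcommand{\GT}{\mathsf{R}_{GT}}

\begin{document}

\title{One Strip Suffices - Directly Deriving the Safe Enlargement Factor for Imprecise 2D Object Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Directly Deriving the Safe Enlargement Factor}
\institute{}
\maketitle

\begin{abstract}
In this paper, we revisit the link between the accuracy of a 2D object detector and the safety margin it needs. Schuster, Seferis, Burton and Cheng proved that if an axis-aligned prediction and its ground truth have Intersection-over-Union at least~$\alpha$, then scaling the prediction about its center by $\frac{2-\alpha}{\alpha}$ covers the ground truth, and that no smaller factor always does. We give a simpler proof. In the horizontal strip shared by the two boxes, one rectangle contains the intersection and another lies in the union. Their heights are equal, and the ratio of their widths gives the bound. The argument needs no auxiliary lemma and no case distinction.
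\end{abstract}

\section{Introduction}\label{sec:intro}

An automated vehicle plans its motion around the bounding boxes reported by its object detector. Any part of an obstacle that sticks out of its box may be mistaken for free space. A common counter-measure is to enlarge each prediction, and a safety argument must then justify the amount of enlargement.

In this paper, we consider the justification given by Schuster et al.~\cite{schuster}. Their main theorem determines the \emph{smallest enlargement factor} that makes the prediction cover the ground-truth (GT) box whenever the Intersection-over-Union (IoU) of the two is at least~$\alpha$. Their proof first solves the problem for a third box, the intersection. Since that box generally has a different center, a separately proved containment lemma is needed to carry the result over to the prediction.

Our contribution is a proof that \emph{removes this detour}. Suppose that the prediction has half-width~$w$ and that a GT point lies at horizontal distance $|x|$ from its center. Two set inclusions show that the IoU is at most $2w/(w+|x|)$, and solving for $|x|$ gives the factor.

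We discuss earlier work in Section~\ref{sec:related} and fix the definitions in Section~\ref{sec:spp}. Section~\ref{sec:main} contains the complete proof, and Section~\ref{sec:planner} recovers the known consequence for motion planners. We compare the two proofs in Section~\ref{sec:eval} and close in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

Safety post-processing by enlargement was proposed by Cheng et al.~\cite{cheng}, who measure the factor on training data. Schuster et al.~\cite{schuster} replaced the measurement with a worst-case analysis. The theorem, the extremal example and the buffer formula below are all theirs, and their proof also treats one axis at a time. It is the only earlier proof of the theorem that we know of.

The geometric meaning of an IoU threshold has also been studied outside safety. To generate training boxes, Oksuz et al.~\cite{oksuz} compute where one corner of a box may lie under a given threshold. Their derivation for the first corner holds the opposite corner fixed and distinguishes four regions, whereas here both corners are free. To accelerate non-maximum suppression, Si et al.~\cite{si} bound the IoU of two boxes through the position of the center of one relative to the other.\footnote{We describe~\cite{si} from memory and have not compared its proof with ours.}

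Finally, bounding the IoU of two boxes by means of their projections onto an axis is an elementary device that we regard as folklore. We claim only the resulting proof of the enlargement theorem. That proof relies on none of the cited results.

\section{Safe Post-Processing for 2D Object Detection}\label{sec:spp}

A \emph{box} is an axis-aligned rectangle, i.e., a product of two closed bounded intervals of positive length. We write $\len$ for length and $\area$ for area, and we denote the predicted and the GT box by $\PR$ and $\GT$.

\begin{definition}
The intersection-over-union of $\PR$ and $\GT$ is
\[
\IoU(\PR,\GT)=\frac{\area(\PR\cap\GT)}{\area(\PR\cup\GT)}.
\]
\end{definition}

Throughout, we place the origin at the center of the prediction, so that
\[
\PR=[-w,w]\times[-h,h]\qquad\text{with } w,h>0.
\]

\begin{definition}
For an enlargement factor $k\geq 1$, the $k$-expansion of $\PR$ is the box $[-kw,kw]\times[-kh,kh]$.
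\end{definition}

A safe post-processor replaces every prediction with its $k$-expansion. It cannot see the GT box, so one value of $k$ has to work for every GT box that the assumed accuracy allows.

\section{Directly Associating the IoU Metric and Safety}\label{sec:main}

The choice of $k$ is thus the following worst-case problem.

\begin{question}\label{qu:main}
Given $\alpha\in(0,1]$, what is the least $k\geq1$ such that the $k$-expansion of $\PR$ contains $\GT$ whenever $\IoU(\PR,\GT)\geq\alpha$?
\end{question}

The lower bound comes from the example of~\cite{schuster}, written in our coordinates.

\begin{example}\label{ex:tight}
For $k\geq 1$, let $\GT=[-w,kw]\times[-h,h]$. This box contains $\PR$ and has the same height, so $\IoU(\PR,\GT)=\frac{2}{1+k}$. No expansion of $\PR$ by a factor below $k$ reaches the point $(kw,0)\in\GT$.
\end{example}

We can now answer Question~\ref{qu:main}. Figure~\ref{fig:strip} illustrates the proof.

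\begin{theorem}[Schuster et al.~\cite{schuster}]\label{thm:main}
Let $\alpha\in(0,1]$ and $k=\frac{2-\alpha}{\alpha}$. If the boxes $\PR$ and $\GT$ satisfy $\IoU(\PR,\GT)\geq\alpha$, then the $k$-expansion of $\PR$ contains $\GT$. No smaller factor has this property.
\end{theorem}

\begin{proof}
Write $\GT=X\times Y$, take any point $(x,y)\in\GT$, and put
\[
H=[-w,w]\cup X,\qquad J=[-h,h]\cap Y.
\]
Since $\alpha>0$, the boxes overlap in positive area, so $H$ is an interval and $\len(J)>0$. As $H$ contains $-w$, $w$ and $x$, its length is at least $w+|x|$. By the definition of $H$ and $J$,
\[
\PR\cap\GT\subseteq[-w,w]\times J
\qquad\text{and}\qquad
\PR\cup\GT\supseteq H\times J.
\]
Taking areas, we obtain
\begin{equation}\label{eq:strip}
\alpha\leq\IoU(\PR,\GT)\leq\frac{2w\cdot\len(J)}{\len(H)\cdot\len(J)}\leq\frac{2w}{w+|x|},
\end{equation}
that is, $|x|\leq(\frac{2}{\alpha}-1)w=kw$. Exchanging the axes gives $|y|\leq kh$, so $(x,y)$ lies in the $k$-expansion of $\PR$. No smaller factor works in Example~\ref{ex:tight}, where the IoU is $\frac{2}{1+k}=\alpha$. \qed
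\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.05]
\fill[black!10] (0,0.7) rectangle (5,2);
\fill[black!28] (0,0.7) rectangle (3,2);
\draw[thick] (0,0) rectangle (3,2);
\draw[thick,dashed] (1,0.7) rectangle (5,2.7);
\node at (0.55,0.33) {$\PR$};
\node at (4.45,2.35) {$\GT$};
\draw[<->] (5.3,0.7) -- (5.3,2) node[midway,right] {$J$};
\draw[<->] (0,-0.3) -- (3,-0.3) node[midway,fill=white] {$2w$};
\draw[<->] (0,-0.75) -- (5,-0.75) node[midway,fill=white] {$H$};
\end{tikzpicture}
\caption{The whole shaded strip $H\times J$ lies in the union of the two boxes. Its dark part $[-w,w]\times J$ contains their intersection.}
\label{fig:strip}
\end{figure}

\section{Accounting for the Motion Planner}\label{sec:planner}

The buffer formula of~\cite{schuster} follows at once. Let $k$ be as in Theorem~\ref{thm:main}. Suppose that the post-processor scales the width $W=2w$ by $k_{res}\geq1$, and that the motion planner adds a buffer $b\geq0$ on each side. Every GT point satisfies $|x|\leq kw$, and Example~\ref{ex:tight} attains this value. Horizontal coverage is therefore guaranteed exactly when $k_{res}\,w+b\geq kw$. The least factor that serves all predicted widths $W\leq W_{max}$ is
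\[
k_{res}=\max\Big(k-\frac{2b}{W_{max}},\,1\Big).
\]

\section{Comparison with the Original Proof}\label{sec:eval}

Both proofs are elementary, and they use the same example for tightness. They differ in how they show that the factor suffices, which takes three stages in~\cite{schuster}.

\begin{description}
\item[1. From areas to lengths] The original proof replaces the union with the GT box, introduces the two ratios between the sides of the GT box and those of the intersection, bounds their product, and then bounds each ratio. We compare two rectangles of the same height, so the second dimension cancels.

\item[2. Expanding the intersection] The original proof next finds the worst position of the intersection inside the GT box and computes the expansion it needs there. We never use the width, position or center of the intersection. The only fact needed about position is that an interval containing $\pm w$ and $x$ has length at least $w+|x|$.

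\item[3. Returning to the prediction] The original proof ends with a lemma, proved in an appendix, by which nested boxes stay nested when each is expanded about its own center. This stage has no counterpart here, since the prediction is the only box we expand.
\end{description}

The saving comes from the denominator of the IoU. Replacing the union with the GT box loses sight of the far edge of the prediction, whereas the strip $H\times J$ reaches that edge. The strip also explains the constant: $\frac{2}{1+k}$ is the length of $[-w,w]$ divided by the length of $[-w,kw]$.

The original argument in fact uses only $\area(\PR\cap\GT)\geq\alpha\cdot\area(\GT)$, which is weaker than the stated hypothesis. Appendix~\ref{app:weak} shows that this extra generality is retained.

\section{Concluding Remarks}\label{sec:conclusion}

We proved the enlargement theorem of Schuster et al., including tightness and for every $\alpha\in(0,1]$, from one comparison of areas in the strip shared by the two boxes. The proof is short enough to be quoted in full in a safety case, and it carries over to axis-aligned boxes in any dimension (Appendix~\ref{app:dim}). It does use the product structure of the boxes, so two settings call for further arguments: (a)~boxes that are rotated against each other, and (b)~segmentation masks.

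\begin{thebibliography}{9}

\bibitem{cheng}
Cheng, C.-H., Schuster, T., Burton, S.: Logically sound arguments for the effectiveness of ML safety measures. arXiv:2111.02649 (2021)

\bibitem{oksuz}
Oksuz, K., Cam, B.C., Akbas, E., Kalkan, S.: Generating positive bounding boxes for balanced training of object detectors. arXiv:1909.09777 (2019)

\bibitem{schuster}
Schuster, T., Seferis, E., Burton, S., Cheng, C.-H.: Unaligned but safe -- formally compensating performance limitations for imprecise 2D object detection. arXiv:2202.05123 (2022)

\bibitem{si}
Si, K.-S., et al.: Accelerating non-maximum suppression: a graph theory perspective. In: Advances in Neural Information Processing Systems (2024)

\end{thebibliography}

\appendix
\section{Appendix}

The two remarks below extend Theorem~\ref{thm:main} and are not used in its proof.

\subsection{Assuming Only Coverage of the Ground Truth}\label{app:weak}

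Assume only that $\area(\PR\cap\GT)\geq\alpha\cdot\area(\GT)$. Keep the notation of the proof and put $A=[-w,w]$. The boxes still overlap, so $\len(H)\geq w+|x|$ as before, and Equation~\ref{eq:strip} can be replaced with
\[
\alpha\leq\frac{\len(A\cap X)}{\len(X)}\leq\frac{\len(A)}{\len(H)}\leq\frac{2w}{w+|x|}.
\]
The first inequality uses $\len(J)\leq\len(Y)$. The second adds $\len(A\setminus X)\geq0$ to the numerator and the denominator of a fraction that is at most~$1$, which cannot decrease it. The rest of the proof is unchanged.

\subsection{Boxes in Higher Dimensions}\label{app:dim}

For axis-aligned boxes in $\mathbb{R}^n$ with $n\geq2$, define the IoU by volume. Single out any coordinate and write $\PR=[-w,w]\times B$ and $\GT=X\times Y$, where $B$ and $Y$ are boxes in $\mathbb{R}^{n-1}$. With $J=B\cap Y$, both inclusions in the proof remain true, and the positive $(n-1)$-dimensional volume of $J$ cancels in Equation~\ref{eq:strip}. Hence the chosen coordinate of every GT point lies in $[-kw,kw]$. The box $\GT=[-w,kw]\times B$ shows tightness. The optimal factor is therefore $\frac{2-\alpha}{\alpha}$ for every such~$n$.

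\end{document}
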